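\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{\bf A Short Proof of Local Stackelberg--Nash Null Controllability
for Quasi-linear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dong, Liu and Zhang on quasi-linear
parabolic equations, in any space dimension, whose principal part depends on
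the state and its gradient. Two followers choose their controls in a small
H\"older ball, pay a sufficiently large price for them, and observe the state
on a common region that meets the control region of a leader. If the initial
value is small, and the followers' targets are small and decay fast enough at
the final time, then the leader can drive the state to zero while the followers
play their unique Nash equilibrium. We linearize only at the origin and apply
the contraction principle in a space $W^{2,1}_r$ with a weight depending on time
alone. The results quoted from parabolic theory are the $L^p$ estimates, the
embedding theorems, and the Fursikov--Imanuvilov inequality for a single
equation with constant coefficients.
\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, null
controllability, Stackelberg--Nash strategy, maximal regularity

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59

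\section{Introduction and main results}

Fix $T>0$, $\alpha\in(0,1)$ and a smooth bounded domain $\Omega\subset\R^n$,
where $n\ge1$ is arbitrary. Write $Q=\Omega\times(0,T)$ and
$\Sigma=\partial\Omega\times(0,T)$. For $j=0,1,2$ we are given nonempty open
sets $\tilde\omega_j\Subset\omega_j\subseteq\Omega$ and a cut-off function
$\xi_j\in C_0^\infty(\omega_j;[0,1])$ equal to $1$ on $\tilde\omega_j$.
A leader $u$ and two followers $v_1,v_2$ act on the equation
\begin{equation}\label{state}
\begin{cases}
\displaystyle y_t-\sum_{i,j=1}^n\big(a^{ij}(y,\nabla y)y_{x_i}\big)_{x_j}
+f(y,\nabla y)=\xi_0u+\xi_1v_1+\xi_2v_2&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega .
\end{cases}
\end{equation}
Here $a^{ij},f\in C^3(\R^{1+n})$, $f(0)=0$, and the matrix $(a^{ij})$ is
symmetric with eigenvalues bounded below by a constant $\rho_0>0$. One may think
of $y$ as the temperature of a body whose conductivity responds to the
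temperature and to its gradient, and which is heated in three places by three
different agents.

We use the parabolic H\"older and Sobolev spaces of \cite{LSU}. The norm of
$L^s(Q)$ is written $\|\cdot\|_s$, that of $C^{2+\alpha}(\overline\Omega)$ is
written $|\cdot|_{2+\alpha}$, and $C_0^{2+\alpha}(\Omega)$ consists of the
elements of the latter space with compact support in $\Omega$. The controls are
taken in the ball
$$
B_{\rho_1}=\big\{v\in C^{\alpha,\frac\alpha2}(\overline Q)\ \big|\
|v|_{C^{\alpha,\frac\alpha2}(\overline Q)}<\rho_1\big\}.
$$
If $\rho_1$ is small and $y_0\in C_0^{2+\alpha}(\Omega)$ satisfies
$|y_0|_{2+\alpha}<\rho_1$, then each triple of controls in $B_{\rho_1}$
determines a unique solution $y$ of \eqref{state}. This standard fact is
recovered in Section 2. With $Q_k=\omega_k\times(0,T)$, the cost of the $k$-th
follower is
\begin{equation}\label{cost}
J_k(v_1,v_2;u)=\frac{\mu_k}2\int_{Q_k}v_k^2\,dxdt
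+\frac{\nu_k}2\int_Q\xi_*\,(y-y_{k,d})^2\,dxdt,\qquad k=1,2.
\end{equation}
The constants $\mu_k,\nu_k$ are positive, the targets $y_{k,d}$ lie in
$L^\infty(Q)$, and $\xi_*\in L^\infty(\Omega)$ equals $1$ on an open set
$\omega'\subseteq\Omega$.

\begin{definition}
Let $u\in B_{\rho_1}$. A pair $(\bar v_1,\bar v_2)\in(B_{\rho_1})^2$ is a
\emph{Nash equilibrium} if $\bar v_1$ minimizes $J_1(\cdot,\bar v_2;u)$ and
$\bar v_2$ minimizes $J_2(\bar v_1,\cdot;u)$ over $B_{\rho_1}$. It is a
\emph{Nash quasi-equilibrium} if
$$
\frac{d}{d\epsilon}\Big|_{\epsilon=0}J_1(\bar v_1+\epsilon h,\bar v_2;u)
=\frac{d}{d\epsilon}\Big|_{\epsilon=0}J_2(\bar v_1,\bar v_2+\epsilon h;u)=0
\qquad\text{for all }h\in B_{\rho_1}.
$$
\end{definition}

The values of $v_k$ outside $Q_k$ enter neither \eqref{state} nor \eqref{cost}.
Uniqueness of a pair therefore always means uniqueness of the restrictions
$\bar v_k|_{Q_k}$. The task of the leader is to choose $u$ so that, after the
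followers have responded, the state vanishes at time $T$.

Hierarchic control of parabolic equations goes back to Lions \cite{Lions}.
Araruna, Fern\'andez-Cara and Santos \cite{AFS} obtained exact controllability
under Stackelberg--Nash strategies for linear and semilinear equations.
Nonlinear principal parts in one space dimension are treated in \cite{NL} and,
for a system, in \cite{Loli}. Without followers, local null controllability is
proved in \cite{LZ} for coefficients $a^{ij}(y)$ in any dimension, and in
\cite{FLTM} for a coefficient $a(\nabla y)$ when $n\le3$. The problem
\eqref{state}--\eqref{cost} was solved in all dimensions by Dong, Liu and Zhang
\cite{DLZ}; see \cite{KLZ} for a later development with a single control. We know
of no other proof of their theorem. They freeze the coefficients along a
function of class $C^{3+\alpha,\frac{3+\alpha}2}$, prove Carleman and
observability estimates that are uniform in the frozen coefficients, construct
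H\"older controls by penalization and a bootstrap, and conclude by Schauder
estimates and Kakutani's theorem. A computation of second variations then shows
that the followers are in equilibrium.

Our purpose is to obtain their two main results by a shorter route. As in
\cite{DLZ}, we assume throughout that
\begin{equation}\label{geom}
\tilde\omega_0\cap\omega'\ne\emptyset .
\end{equation}

\begin{theorem}\label{th1}
Under \eqref{geom}, there are positive constants $\rho_*,\mu_0,M$ and, for each
$\rho_1\in(0,\rho_*]$, a constant $\delta_0>0$ with the following property. Let
$\mu_1,\mu_2\ge\mu_0$, and let $y_0\in C_0^{2+\alpha}(\Omega)$ and
$y_{1,d},y_{2,d}\in L^\infty(Q)$ satisfy
\begin{equation}\label{small}
|y_0|_{2+\alpha}+\sum_{k=1}^2\Big(\|y_{k,d}\|_\infty
+\big\|e^{M/(T-t)}y_{k,d}\big\|_2\Big)\le\delta_0 .
\end{equation}
Then there is a leader control
$\bar u\in B_{\rho_1}\cap C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)$ which admits
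exactly one Nash quasi-equilibrium $(\bar v_1,\bar v_2)\in(B_{\rho_1})^2$, and
the solution of \eqref{state} with controls $(\bar u,\bar v_1,\bar v_2)$
satisfies $y(\cdot,T)=0$ in $\Omega$.
\end{theorem}

\begin{theorem}\label{th2}
There is a constant $\mu^0\ge\mu_0$ such that, if the hypotheses of
Theorem \ref{th1} hold and $\mu_1,\mu_2\ge\mu^0$, then $(\bar v_1,\bar v_2)$ is
also the unique Nash equilibrium for $\bar u$ in $(B_{\rho_1})^2$.
\end{theorem}

\begin{remark}
These statements contain Theorems 1.1 and 1.2 of \cite{DLZ}. There $a^{ij}$ and
$f$ are of class $C^4$, $\xi_*$ is smooth, $y_0$ is small in $C^{3+\alpha}$, and
the targets are small in $C^{1+\alpha,\frac{1+\alpha}2}$. The weight on the
targets in \cite{DLZ} is $\hat\rho=e^{\Lambda/l(t)}$, where $\Lambda$ is a
sufficiently large constant and $T(T-t)/4\le l(t)\le T(T-t)$. It dominates
$e^{M/(T-t)}$ once $\Lambda\ge MT$. In both papers, the smallness of $\rho_1$
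and the largeness of $\mu_k$ and of the exponent are expressed by unspecified
constants, and we do not compare their numerical values.
\end{remark}

The proof uses the following observation. If $r>n+2$, then functions in
$W^{2,1}_r(Q)$ have bounded gradients. Hence all the nonlinear terms of the
optimality system, including those of second order, form a quadratic map from
$W_r^{2,1}$ to $L^r$, and such a map squares any rate of decay at $t=T$. It is
thus enough to control one linear system, the linearization at zero, and we may
lose half of the decay rate in doing so. With this much room, we can replace the
Carleman weights by powers of one function of time. No frozen coefficients,
penalization, higher Schauder estimates or set-valued maps are needed. On the
followers' side, one Taylor expansion gives both the first-order condition and
minimality.

Several ingredients are borrowed. Linearization at zero in weighted spaces and
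the variational construction of the control are due to Fursikov and Imanuvilov
\cite{FI}. They are applied to quasi-linear equations in \cite{FLTM,Loli}, in
Hilbert spaces and low dimension. Absorbing a loss between two time-dependent
weights by a quadratic term is familiar from \cite{FGIP,LTT}; see \cite{LB} for
a version outside Hilbert spaces. Eliminating one observation by means of the
coupling follows \cite{dT,AFS,DLZ}, and the $L^p$ bootstrap for the control
follows \cite{Bar,LZ,DLZ}. What we add is the arrangement of these tools in
$W^{2,1}_r$, with the reductions in Sections 2 and 4 that it permits.

Section 2 describes the response of the followers by an optimality system.
Section 3 contains the observability inequality, and Section 4 turns it into a
controllability result for the linearized system. Theorems \ref{th1} and
\ref{th2} are proved in Section 5.

\section{Characterization of the followers' response}

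From now on, $C$ denotes constants that may depend on $\Omega$, $T$, $\alpha$,
$a^{ij}$, $f$, $\nu_k$, $\xi_j$, $\xi_*$ and the open sets above. They never
depend on $\mu_1$, $\mu_2$, $\rho_1$, the initial value, the targets or the
controls. We omit $dxdt$ in integrals.

For a function $z$ and a field $V=(V_0,\dots,V_n)$, put
$$
Dz=(z,\nabla z),\qquad D^2z=(z,\nabla z,\nabla^2z),\qquad
D^*V=V_0-\sum_{j=1}^n(V_j)_{x_j}.
$$
Define $g\in C^3(\R^{1+n};\R^{1+n})$ by $g_0(\zeta)=f(\zeta)$ and
$g_j(\zeta)=\sum_{i=1}^na^{ij}(\zeta)\zeta_i$ for $1\le j\le n$, where
$\zeta=(\zeta_0,\dots,\zeta_n)$. Then $g(0)=0$, and the left side of
\eqref{state} is $y_t+D^*g(Dy)$. Its linearization at zero and the formal
adjoint are
$$
Lz=z_t+D^*\big(g'(0)Dz\big),\qquad L^*z=-z_t+D^*\big(g'(0)^\top Dz\big).
$$
These operators have constant coefficients and principal matrix $(a^{ij}(0))$.

Fix $r>(n+2)/(1-\alpha)$. Let $W_s=\{z\in W^{2,1}_s(Q)\mid z=0\text{ on }\Sigma\}$
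and $W=W_r$. We quote the following classical facts from
\cite[Lemma II.3.3, Theorem IV.9.1 and its corollary]{LSU}.

\begin{lemma}\label{classical}
Let $2\le s\le r$.

{\rm(i)} For $h\in L^s(Q)$, each of the problems $Lz=h$, $z(0)=0$ and $L^*z=h$,
$z(T)=0$ has a unique solution in $W_s$, and $\|z\|_{W_s}\le C\|h\|_s$.

{\rm(ii)} $W_s\hookrightarrow L^{s'}(Q)$ if $s\le s'\le r$ and
$\frac1s-\frac1{s'}\le\frac1{n+2}$. Moreover,
$W\hookrightarrow C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)$; in particular
$\|Dz\|_\infty\le C\|z\|_W$.
\end{lemma}

To a state $y$ we attach the adjoint states $p_1,p_2\in W$ given by
\begin{equation}\label{adj}
-p_{k,t}+D^*\big(g'(Dy)^\top Dp_k\big)=\xi_*(y-y_{k,d}),\qquad p_k(T)=0 .
\end{equation}
For $Y=(y,p_1,p_2)$ and $b_k=\nu_k\xi_k^2/\mu_k$, set
\begin{gather*}
\cL_0Y=(Ly,\ L^*p_1-\xi_*y,\ L^*p_2-\xi_*y),\qquad
\cL Y=\cL_0Y+(b_1p_1+b_2p_2,\,0,\,0),\\
\cR_0(Y)=D^*\big(g'(0)Dy-g(Dy)\big),\qquad
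\cR_k(Y)=D^*\big((g'(0)-g'(Dy))^\top Dp_k\big),
\end{gather*}
and write $\cR=(\cR_0,\cR_1,\cR_2)$ and
$F_d=(0,-\xi_*y_{1,d},-\xi_*y_{2,d})$. Every system of the form
$\cL_0Y=\cdots$ or $\cL Y=\cdots$ is understood with the conditions
$$
Y\in W^3,\qquad y(0)=y_0,\qquad p_1(T)=p_2(T)=0,
$$
where $y_0\in C_0^{2+\alpha}(\Omega)$. In this notation, \eqref{state} and
\eqref{adj} together read
\begin{equation}\label{open}
\cL_0Y=(\xi_0u+\xi_1v_1+\xi_2v_2,\,0,\,0)+F_d+\cR(Y).
\end{equation}
Substituting $v_k=-\nu_k\xi_kp_k/\mu_k$ gives the optimality system
\begin{equation}\label{OS}
\cL Y=(\xi_0u,\,0,\,0)+F_d+\cR(Y).
\end{equation}

The next lemma solves all the nonlinear systems in this paper. Given a smooth
function $w:[0,T)\to[1,\infty)$, let $X_w$ and $E_w$ be the Banach spaces of
triples $Y$ with $wY\in W^3$ and $F$ with $w^2F\in L^r(Q)^3$, normed by
$\|wY\|_W$ and $\|w^2F\|_r$.

\begin{lemma}\label{contraction}
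For $Y,\tilde Y$ in the closed unit ball of $X_w$,
\begin{equation}\label{quad}
\|\cR(Y)-\cR(\tilde Y)\|_{E_w}\le
C\big(\|Y\|_{X_w}+\|\tilde Y\|_{X_w}\big)\|Y-\tilde Y\|_{X_w}.
\end{equation}
Consequently, for each $K>0$ there is $\varepsilon\in(0,1]$ with this property.
If $\cT:E_w\to X_w$ is linear, $\|\cT\|\le K$ and
$\|Y_*\|_{X_w}\le\varepsilon/2$, then the equation $Y=Y_*+\cT\cR(Y)$ has exactly
one solution with $\|Y\|_{X_w}\le\varepsilon$, and
$\|Y\|_{X_w}\le2\|Y_*\|_{X_w}$.
\end{lemma}

\begin{proof}
Each component of $\cR(Y)$ has the form $D^*\Gamma(DY)$ with $\Gamma\in C^2$,
$\Gamma(0)=0$ and $\Gamma'(0)=0$. It is therefore a linear combination of
entries of $\Gamma(DY)$ and of $\Gamma'(DY)(DY)_{x_j}$. On the unit ball of
$X_w$ we have $|DY|\le C$, and $\Gamma'$ is Lipschitz on bounded sets. Thus,
pointwise,
$$
|\cR(Y)-\cR(\tilde Y)|\le
C\Big(|DY|\,|D^2(Y-\tilde Y)|+|D(Y-\tilde Y)|\,|D^2\tilde Y|\Big).
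$$
Multiply each factor on the right by $w$, which commutes with $D$ and $D^2$.
Estimating the first factor of each product in $L^\infty$ and the second in
$L^r$ gives \eqref{quad}. For $\varepsilon=\min\{1,1/(4CK)\}$, the map $\cT\cR$
vanishes at $0$ and is $\frac12$-Lipschitz on the ball of radius $\varepsilon$.
The contraction principle gives the rest.
\end{proof}

\begin{lemma}\label{wp}
There are $\mu^*\ge\nu_1+\nu_2$ and $\varepsilon_0,\varepsilon_1>0$ such that the
following holds for $\mu_1,\mu_2\ge\mu^*$, $\mathcal A\in\{\cL_0,\cL\}$ and
$F\in L^r(Q)^3$.

{\rm(i)} The system $\mathcal AY=F$ has a unique solution, and
$\|Y\|_W\le C(|y_0|_{2+\alpha}+\|F\|_r)$.

{\rm(ii)} If $|y_0|_{2+\alpha}+\|F\|_r\le\varepsilon_1$, then
$\mathcal AY=F+\cR(Y)$ has exactly one solution with $\|Y\|_W\le\varepsilon_0$,
and this solution also satisfies $\|Y\|_W\le C(|y_0|_{2+\alpha}+\|F\|_r)$.
\end{lemma}

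\begin{proof}
In (i), subtracting $(y_0,0,0)\in W^3$ reduces us to $y_0=0$. For $\cL_0$, solve
first for $y$ and then for $p_1,p_2$ by Lemma \ref{classical}(i). The operator
$\cL-\cL_0:W^3\to L^r(Q)^3$ has norm at most $C/\mu^*$, so a Neumann series
handles $\cL$ when $\mu^*$ is large. Part (ii) follows from (i) and
Lemma \ref{contraction} with $w=1$.
\end{proof}

We assume henceforth that $\mu_1,\mu_2\ge\mu^*$. In particular
$b:=b_1+b_2$ takes values in $[0,1]$.

\begin{proposition}\label{nash}
There are $\rho_*>0$ and $\mu_0\ge\mu^*$ such that the following holds. Let
$\mu_1,\mu_2\ge\mu_0$, $\rho_1\le\rho_*$, $u\in B_{\rho_1}$, and let
$|y_0|_{2+\alpha}$, $\|y_{1,d}\|_\infty$, $\|y_{2,d}\|_\infty$ be less than
$\rho_1$. Then \eqref{OS} has exactly one solution
$\bar Y=(\bar y,\bar p_1,\bar p_2)$ with $\|\bar Y\|_W\le\varepsilon_0$. The pair
\begin{equation}\label{vbar}
\bar v_k=-\frac{\nu_k}{\mu_k}\,\xi_k\bar p_k,\qquad k=1,2,
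\end{equation}
is the unique Nash quasi-equilibrium for $u$ in $(B_{\rho_1})^2$, and $\bar y$ is
the corresponding state.
\end{proposition}

\begin{proof}
We argue in three steps.

\step1 \emph{The state.} Let $\rho_*$ be small. By Lemma \ref{wp}(ii), the system
\eqref{OS} has exactly one solution of norm at most $\varepsilon_0$, and so does
\eqref{open} for any $v_1,v_2\in B_{\rho_1}$. These solutions have norm at most
$C\rho_1$.

Since the principal block of $g'(0)$ is $(a^{ij}(0))$, there is
$\varepsilon_2>0$ such that
$$
g'(\zeta)Dz\cdot Dz\ge\frac{\rho_0}2|\nabla z|^2-Cz^2
\qquad\text{for }|\zeta|\le\varepsilon_2 .
$$
Suppose that $y$ and $y+z$ belong to $W$ and solve \eqref{state} with the same
initial value, the right side for $y+z$ exceeding that for $y$ by $h$. Suppose
also that $|Dy|,|D(y+z)|\le\varepsilon_2$ for $t\le\tau$. Then
$z_t+D^*(ADz)=h$ with $A=\int_0^1g'(Dy+sDz)\,ds$. Multiplying by $z$ and using
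Gronwall's inequality, we get
\begin{equation}\label{energy}
\|Dz\|_{L^2(\Omega\times(0,\tau))}\le C\|h\|_2 .
\end{equation}
Decrease $\rho_*$ so that the solutions of \eqref{open} found above satisfy
$|Dy|\le\varepsilon_2/2$. Such a $y$ is the only solution of \eqref{state} in
$W$. Indeed, another solution $\tilde y$ agrees with $y$ for as long as
$|D\tilde y|\le\varepsilon_2$, by \eqref{energy}, and hence up to time $T$,
because $D\tilde y$ is continuous on $\overline Q$.

\step2 \emph{Expansion of the costs.} Let $(y,p_1,p_2)$ be the solution of
\eqref{open} attached to $(v_1,v_2)\in(B_{\rho_1})^2$. Replace one control $v_k$
by $v_k+h\in B_{\rho_1}$. Let $y+z$ be the new state and $\Delta J_k$ the change
in $J_k$. Then $z(0)=0$ and
$$
z_t+D^*\big(g'(Dy)Dz\big)=\xi_kh-D^*V,\qquad
V=g(Dy+Dz)-g(Dy)-g'(Dy)Dz .
$$
Multiplying by $p_k$ and using \eqref{adj}, we find
$\int_Q\xi_*(y-y_{k,d})z=\int_Q(\xi_kp_kh-V\cdot Dp_k)$. Therefore
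$$
\Delta J_k=\int_{Q_k}(\mu_kv_k+\nu_k\xi_kp_k)h+\frac{\mu_k}2\int_{Q_k}h^2
+\nu_k\int_Q\Big(\frac12\xi_*z^2-V\cdot Dp_k\Big).
$$
Now $|V|\le C|Dz|^2$ and $|Dp_k|\le C$, while $\|Dz\|_2\le C\|\xi_kh\|_2$ by
\eqref{energy}. So there is a constant $C_1$, independent of $\mu_1,\mu_2$, such
that
\begin{equation}\label{taylor}
\Big|\Delta J_k-\int_{Q_k}(\mu_kv_k+\nu_k\xi_kp_k)h
-\frac{\mu_k}2\int_{Q_k}h^2\Big|\le C_1\int_{Q_k}h^2 .
\end{equation}
Replacing $h$ by $\epsilon h$ and letting $\epsilon\to0$, we see that
$(v_1,v_2)$ is a Nash quasi-equilibrium if and only if
\begin{equation}\label{first}
\mu_kv_k+\nu_k\xi_kp_k=0\quad\text{in }Q_k,\qquad k=1,2.
\end{equation}

\step3 \emph{Existence and uniqueness.} The functions \eqref{vbar} have
$C^{\alpha,\frac\alpha2}$-norm at most $C\rho_1/\mu_k$, so they lie in
$B_{\rho_1}$ if $\mu_0$ is large. For these controls $\bar Y$ solves
\eqref{open}, and \eqref{first} holds. Hence they form a quasi-equilibrium with
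state $\bar y$. Conversely, for any quasi-equilibrium $(v_1,v_2)$, the relation
\eqref{first} gives $\xi_kv_k=-b_kp_k$. The attached solution of \eqref{open}
then solves \eqref{OS}, so it equals $\bar Y$, and $v_k=\bar v_k$ in $Q_k$.
\end{proof}

\begin{remark}
Although we shall not use it, the state is a classical solution. Since
$Dy\in C^{\alpha,\frac\alpha2}(\overline Q)$, it solves a linear parabolic
equation in non-divergence form with $C^{\alpha,\frac\alpha2}$ coefficients and
right side. The compatibility conditions hold because $f(0)=0$ and $y_0$,
$\xi_j$ have compact support. Thus $y\in C^{2+\alpha,1+\frac\alpha2}(\overline Q)$
by \cite[Theorems IV.5.2 and IV.9.1]{LSU}.
\end{remark}

\section{An observability inequality for a coupled linear system}

In the linearized system, the difference $p_2-p_1$ does not depend on the
control. We shall therefore only need to control two components, through the
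operator $\cM$ below, whose formal adjoint is $\cM^*$:
$$
\cM(z,q)=(Lz+bq,\ L^*q-\xi_*z),\qquad
\cM^*(\varphi,\psi)=(L^*\varphi-\xi_*\psi,\ L\psi+b\varphi).
$$
Put
$$
\beta(t)=\frac1t+\frac1{T-t}=\frac{T}{t(T-t)},\qquad\text{so that}\qquad
\beta\ge\frac4T\quad\text{and}\quad|\beta'|\le\beta^2 .
$$
By \eqref{geom}, we can fix a nonempty open set
$\mathcal O\Subset\tilde\omega_0\cap\omega'$. We recall the Carleman estimate for
one equation \cite[Chapter I, Lemmas 1.1 and 1.2]{FI}. The forward and backward
cases are exchanged by $t\mapsto T-t$.

\begin{lemma}\label{carleman}
There is $\eta\in C^2(\overline\Omega)$, positive in $\Omega$ and zero on
$\partial\Omega$, with the following property. For each sufficiently large
$\mu$, put $\phi=e^{2\mu\max\eta}-e^{\mu\eta}$. Then there are constants
$\lambda_0$ and $C$, depending on $\mu$, such that
$$
\int_Qe^{-2\lambda\phi\beta}\big(\lambda^3\beta^3z^2+\lambda\beta|\nabla z|^2\big)
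\le C\int_Qe^{-2\lambda\phi\beta}|Pz|^2
+C\int_{\mathcal O\times(0,T)}e^{-2\lambda\phi\beta}\lambda^3\beta^3z^2
$$
for all $\lambda\ge\lambda_0$, $z\in W_2$ and $P\in\{L,L^*\}$.
\end{lemma}

\begin{proposition}\label{obs}
There is $m>0$, independent of $\mu_1,\mu_2$, such that the weight
$\sigma(t)=e^{m\beta(t)}$ satisfies
\begin{equation}\label{obsineq}
\|\sigma^{-6}\Phi\|_2^2\le
C\int_Q\sigma^{-10}\big(|\cM^*\Phi|^2+\xi_0^2\varphi^2\big)
\qquad\text{for all }\Phi=(\varphi,\psi)\in W_2\times W_2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $\max\phi/\min\phi=1+e^{-\mu\max\eta}$. Fix $\mu$ so large that
Lemma \ref{carleman} applies and this ratio is less than $6/5$. Write
$\theta=e^{-2\lambda\phi\beta}$, $G=(G_1,G_2)=\cM^*\Phi$, and
$$
I=\int_Q\theta\big(\beta^3|\Phi|^2+\beta|\nabla\Phi|^2\big),\qquad
K=\int_Q\theta\beta^7\big(|G|^2+\xi_0^2\varphi^2\big).
$$
Choose $\eta_1\in C_0^\infty(\tilde\omega_0\cap\omega';[0,1])$ equal to $1$ on
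$\mathcal O$. Apply Lemma \ref{carleman} to $\varphi$ with $P=L^*$ and to $\psi$
with $P=L$, and add. Since $|L^*\varphi|+|L\psi|\le C(|G|+|\Phi|)$, the coupling
terms are absorbed when $\lambda$ is large. We fix such a $\lambda$ and obtain
\begin{equation}\label{sum}
I\le CK+C\int_Q\eta_1\theta\beta^3\psi^2 .
\end{equation}
On the support of $\eta_1$ we have $\xi_0=\xi_*=1$, and so
$\psi=L^*\varphi-G_1$. Integration by parts gives
$$
\int_Q\eta_1\theta\beta^3\psi^2
=\int_Q\xi_0\varphi\,L(\eta_1\theta\beta^3\psi)-\int_Q\eta_1\theta\beta^3\psi\,G_1 .
$$
By the Leibniz rule and the equation $L\psi=G_2-b\varphi$,
$$
|L(\eta_1\theta\beta^3\psi)|\le
C\theta\big(\beta^5|\psi|+\beta^4|\nabla\psi|+\beta^3|G_2|+\beta^3\xi_0|\varphi|\big).
$$
The Cauchy--Schwarz inequality now bounds the last integral in \eqref{sum} by
$C(\sqrt{IK}+K)$. Since $I$ is finite, $I\le CK$.

Finally, choose $m$ with $5m<\lambda\min\phi$ and $\lambda\max\phi<6m$. Then
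$\sigma^{-12}\le C\theta\beta^3$ and $\theta\beta^7\le C\sigma^{-10}$, and
\eqref{obsineq} follows.
\end{proof}

\section{Null controllability of the linearized optimality system}

We first treat sources that decay at both ends of the time interval.

\begin{lemma}\label{twosided}
There is a linear map $G\mapsto(Z,u)$, defined for $\sigma^6G\in L^r(Q)^2$, such
that $\sigma^3Z\in W^2$, $\sigma^3u\in W$ and
$$
\cM Z=(\xi_0u,0)+G\quad\text{in }Q,\qquad
\|\sigma^3Z\|_W+\|\sigma^3u\|_W\le C\|\sigma^6G\|_r .
$$
\end{lemma}

\begin{proof}
Let $P\in\{L,L^*\}$ and $z,h\in L^2_{\rm loc}(0,T;L^2(\Omega))$. We say that
$Pz=h$ \emph{weakly} if $\int_QzP^*\tilde z=\int_Qh\tilde z$ for every
$\tilde z\in W_2$ that vanishes for $t$ near $0$ and $T$. For systems, this is
understood componentwise.

\step1 \emph{Construction in $L^2$.} Let $H$ be the completion of
$W_2\times W_2$ for the scalar product
$$
\langle\Phi,\tilde\Phi\rangle_H=\int_Q\sigma^{-10}
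\big(\cM^*\Phi\cdot\cM^*\tilde\Phi+\xi_0^2\varphi\tilde\varphi\big).
$$
By Proposition \ref{obs}, the elements of $H$ are functions for which this
formula and \eqref{obsineq} remain valid, with $\cM^*\Phi$ taken weakly. By the
same proposition, $\tilde\Phi\mapsto\int_QG\cdot\tilde\Phi$ is a linear form on
$H$ of norm at most $C\|\sigma^6G\|_2$. Let $\Phi\in H$ be its Riesz
representative, and define
$$
Z=\sigma^{-10}\cM^*\Phi,\qquad \Psi=(\Psi_1,\Psi_2)=\sigma^{-10}\Phi,\qquad
u=-\xi_0\Psi_1 .
$$
These functions depend linearly on $G$, and
$\|\sigma^5Z\|_2+\|\sigma^4\Psi\|_2\le C\|\Phi\|_H\le C\|\sigma^6G\|_2$. The Riesz
identity and the definition of $Z$ give, weakly,
$$
\cM Z=(\xi_0u,0)+G,\qquad \cM^*\Psi=Z+10m\beta'\,(\Psi_1,-\Psi_2).
$$
Thus each of the four components of $U=(Z,\Psi)$ solves weakly an equation
$P_iU_i=h_i$ with $P_i\in\{L,L^*\}$, and
\begin{equation}\label{start}
|h_i|\le C\beta^2|U|+|G|,\qquad \|\sigma^4U\|_2\le C\|\sigma^6G\|_r .
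\end{equation}

\step2 \emph{Regularity.} Let $\kappa\in C_0^\infty(0,T)$. Using
$\kappa\tilde z$ as a test function, we get
$$
\int_Q\kappa U_i\,P_i^*\tilde z=\int_Q(\kappa h_i\pm\kappa'U_i)\,\tilde z
\qquad\text{for all }\tilde z\in W_2,
$$
with the plus sign if $P_i=L$. Let $z$ be the solution of
$P_iz=\kappa h_i\pm\kappa'U_i$ given by Lemma \ref{classical}(i). It satisfies the
same identity as $\kappa U_i$ whenever $\tilde z(T)=0$ (if $P_i=L$) or
$\tilde z(0)=0$ (if $P_i=L^*$). For such $\tilde z$, the functions
$P_i^*\tilde z$ fill $L^2(Q)$. Hence $\kappa U_i=z$, and for $2\le s\le r$,
$$
\|\kappa U\|_{W_s}\le C\big\|(\beta^2|\kappa|+|\kappa'|)U\big\|_s+C\|\kappa G\|_s
$$
whenever the right side is finite.

Let $3\le a<a'\le4$. Take $\kappa=\sigma^a\vartheta(\beta/\ell)$, where $\ell\ge1$
and $\vartheta\in C_0^\infty(\R)$ equals $1$ near $0$. Then
$\beta^2|\kappa|+|\kappa'|\le C\beta^2\sigma^a\le C_{a,a'}\sigma^{a'}$, uniformly
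in $\ell$. Letting $\ell\to\infty$ and using weak compactness in $W_s$, we obtain
\begin{equation}\label{boot}
\|\sigma^aU\|_{W_s}\le C_{a,a'}\big(\|\sigma^{a'}U\|_s+\|\sigma^6G\|_r\big).
\end{equation}
Choose $2=s_0<\dots<s_N=r$ with $\frac1{s_j}-\frac1{s_{j+1}}\le\frac1{n+2}$, and
$4=a_0>\dots>a_{N+1}=3$. By \eqref{boot}, a bound for $\sigma^{a_j}U$ in
$L^{s_j}$ gives one for $\sigma^{a_{j+1}}U$ in $W_{s_j}$. If $j<N$, this space
embeds in $L^{s_{j+1}}$. Starting from \eqref{start}, we arrive at
$\|\sigma^3U\|_W\le C\|\sigma^6G\|_r$. This bounds both $Z$ and
$u=-\xi_0\Psi_1$.
\end{proof}

Next we restore the initial value and the third component. Put
$$
\gamma(t)=e^{m/(T-t)}=e^{-m/t}\sigma(t).
$$

\begin{proposition}\label{linear}
There is a linear map $(y_0,F)\mapsto(Y,u)$, defined for
$y_0\in C_0^{2+\alpha}(\Omega)$ and $\gamma^6F\in L^r(Q)^3$, such that
$\cL Y=(\xi_0u,0,0)+F$ and
\begin{equation}\label{linest}
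\|\gamma^3Y\|_W+\|\gamma^3u\|_W\le C\big(|y_0|_{2+\alpha}+\|\gamma^6F\|_r\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $F=(F_0,F_1,F_2)$. Let $\hat Y=(\hat y,\hat p_1,\hat p_2)$ be the solution
of the uncontrolled system $\cL\hat Y=F$, given by Lemma \ref{wp}(i).

\step1 \emph{The difference $d=\hat p_2-\hat p_1$ decays without control.} It
solves $L^*d=F_2-F_1$ with $d(T)=0$. Its values for $t>\tau$ depend only on the
right side for $t>\tau$. Applying Lemma \ref{classical}(i) to the truncated right
side, we get
$$
\int_\tau^T\!\!\int_\Omega\big(|d_t|^r+|D^2d|^r\big)\le
C\int_\tau^T\!\!\int_\Omega|F|^r,\qquad0\le\tau<T,
$$
with $C$ independent of $\tau$. Multiply by $(\gamma^{6r})'(\tau)>0$, integrate in
$\tau$, and add $\gamma^{6r}(0)$ times the inequality for $\tau=0$. By Fubini's
theorem, $\|\gamma^6d_t\|_r+\|\gamma^6D^2d\|_r\le C\|\gamma^6F\|_r$. Since
$\gamma^3+(\gamma^3)'\le C\gamma^6$, it follows that
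\begin{equation}\label{diff}
\|\gamma^6d\|_r+\|\gamma^3d\|_W\le C\|\gamma^6F\|_r .
\end{equation}

\step2 \emph{Cutting off the other two components.} We have
$\cM(\hat y,\hat p_1)=(F_0-b_2d,F_1)$. Let $\chi\in C^\infty([0,T])$ equal $1$ on
$[0,T/3]$ and $0$ on $[2T/3,T]$, and set
$$
G=(F_0-b_2d,F_1)-\cM(\chi\hat y,\chi\hat p_1)
=(1-\chi)(F_0-b_2d,F_1)-\chi'\,(\hat y,-\hat p_1).
$$
This vanishes for $t\le T/3$, and $\sigma\le C\gamma$ for $t\ge T/3$. By
\eqref{diff} and Lemma \ref{wp}(i), $\|\sigma^6G\|_r$ is bounded by the right side
of \eqref{linest}. Take $(Z,u)$ from Lemma \ref{twosided} and define
$$
(y,p_1)=\chi\,(\hat y,\hat p_1)+Z,\qquad p_2=p_1+d .
$$
Then $\cM(y,p_1)=(\xi_0u+F_0-b_2d,F_1)$. Together with $L^*d=F_2-F_1$, this says
that $\cL Y=(\xi_0u,0,0)+F$. As $\sigma^3Z$ is bounded, $Z$ vanishes at $t=0$ and
$t=T$, so $y(0)=y_0$ and $p_1(T)=p_2(T)=0$. The functions $\gamma^3\chi$ and
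$\gamma^3\sigma^{-3}=e^{-3m/t}$ are smooth on $[0,T]$, so \eqref{linest} follows
from the bounds for $\hat Y$, $(Z,u)$ and $d$. Every step is linear in
$(y_0,F)$.
\end{proof}

\section{Proofs of the main results}

\subsection{Controllability of the optimality system}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $\rho_*$ and $\mu_0$ from Proposition \ref{nash}, and let $M=3rm$, so that
$e^{M/(T-t)}=\gamma^{3r}$. By \eqref{small},
$$
\|\gamma^6y_{k,d}\|_r^r\le\|y_{k,d}\|_\infty^{r-2}\,
\|\gamma^{3r}y_{k,d}\|_2^2\le\delta_0^r,
$$
and hence $\|\gamma^6F_d\|_r\le C\delta_0$.

Denote the map of Proposition \ref{linear} by
$(y_0,F)\mapsto(\mathcal Y(y_0,F),\mathcal U(y_0,F))$. We apply
Lemma \ref{contraction} with
$$
w=\gamma^3,\qquad \cT=\mathcal Y(0,\cdot),\qquad Y_*=\mathcal Y(y_0,F_d).
$$
Since $w^2=\gamma^6$, the estimate \eqref{linest} gives $\|\cT\|\le C$ and
$\|Y_*\|_{X_w}\le C\delta_0$. For small $\delta_0$ we obtain
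$\bar Y=(\bar y,\bar p_1,\bar p_2)$ with
$$
\bar Y=\mathcal Y\big(y_0,F_d+\cR(\bar Y)\big),\qquad
\|\gamma^3\bar Y\|_W\le C\delta_0 .
$$
Put $\bar u=\mathcal U(y_0,F_d+\cR(\bar Y))$. Then $\bar Y$ solves \eqref{OS} with
$u=\bar u$, and $\|\gamma^3\bar u\|_W\le C\delta_0$ by \eqref{quad} and
\eqref{linest}.

The function $\gamma^{-3}$ is smooth on $[0,T]$ and vanishes at $T$. By
Lemma \ref{classical}(ii), we conclude that
$$
\bar y(\cdot,T)=0\qquad\text{and}\qquad
\|\bar Y\|_W+|\bar u|_{C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)}\le C\delta_0 .
$$
Choose $\delta_0<\rho_1$ so small that $\bar u\in B_{\rho_1}$ and
$\|\bar Y\|_W\le\varepsilon_0$. By Proposition \ref{nash}, the pair \eqref{vbar}
is the unique Nash quasi-equilibrium for $\bar u$, and the corresponding state is
$\bar y$.
\end{proof}

\subsection{From quasi-equilibrium to equilibrium}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\mu^0=\max\{\mu_0,2C_1\}$, with $C_1$ as in \eqref{taylor}. At
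$(\bar v_1,\bar v_2)$ the linear term in \eqref{taylor} vanishes, by
\eqref{first}. So if the $k$-th follower alone moves to
$\bar v_k+h\in B_{\rho_1}$, then
$$
\Delta J_k\ge\Big(\frac{\mu_k}2-C_1\Big)\int_{Q_k}h^2\ge0 .
$$
Thus $(\bar v_1,\bar v_2)$ is a Nash equilibrium. Conversely, every Nash
equilibrium is a quasi-equilibrium, because $B_{\rho_1}$ is open and the
directional derivatives exist by \eqref{taylor}. Uniqueness therefore follows from
Theorem \ref{th1}.
\end{proof}

\end{document}
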